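# FADING MAKES EXACT FDMA OPTIMIZATION #P-HARD ON A LINE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro and Giannakis showed that continuous fading removes the duality gap of frequency-division multiple access (FDMA) networking, and obtained a convex reformulation when the constraint matrix is totally unimodular. We show that fading can also create hardness. On a line network with one tone and i.i.d. Rayleigh fading, computing the optimal utility to a prescribed number of bits is #P-hard. The instances have linear utilities with coefficients given in binary, and dynamic programming solves them when the channels are fixed. The result holds for adaptive modulation and coding (AMC), and for capacity-achieving codes with a peak power limit and linear power costs. For AMC under a peak power limit alone, we prove without complexity assumptions that the capacity region of the $J$-terminal line requires linear programs of size $2^{\Omega(J/\log J)}$ and semidefinite programs of size $2^{\Omega(J^{1/13})}$. In this AMC model we also classify all families of networks closed under subgraphs. If a bounded number of terminals covers the links of each connected component, a polynomial-size linear formulation exists. Otherwise none does, and the problem is #P-hard.

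***Index Terms***— Wireless networking, fading, computational complexity, extended formulations

## 1. INTRODUCTION

Allocating tones and power over deterministic wireless channels is NP-hard [1], [2]. Ribeiro and Giannakis [3] found that fading changes the structure of the problem. When the channel distribution is continuous, optimal FDMA networking has no duality gap and separates into layers and fading states; see also [4]. When the frequency separation constraints are also totally unimodular, the problem has a convex reformulation. That reformulation still has variables for every fading state. It is natural to ask which networks admit a convex program of polynomial size, and whether an easy problem in each fading state makes the whole problem easy.

Earlier work answers these questions at two extremes. Random weights leave the maximum weight independent set problem hard on general graphs of large degree [5], but there each fading state is already hard. For a single access point, the capacity region has an explicit description [6]. Its counterpart in auction theory is Border's polytope [7], which has a polynomial-size formulation [8]. Closest to our work, Gopalan, Nisan and Roughgarden [9] used #P-hardness to exclude efficient analogues of Border's theorem in several economic settings, assuming that the polynomial hierarchy does not collapse. Related counting reductions exist for project networks [10], volumes [11] and stochastic programs [12]. We know of no such result for line networks, or of an unconditional lower bound on the size of formulations of a fading capacity region whose individual states are easy.

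This paper shows that the obstruction already appears on a line with i.i.d. Rayleigh fading. We find an arbitrary set-partitioning polytope in a section of the line's AMC capacity region, in the spirit of the universality of the resonance arrangement [13]. This gives #P-hardness, which we extend to capacity-achieving codes with a peak power limit and power costs (Theorem 1). Combined with [14]–[16], it gives unconditional lower bounds for linear and semidefinite formulations (Theorem 2). We also show that the totally unimodular case of [3] consists of stars. For AMC without power costs, tractability extends from stars to networks with a bounded number of hubs, and to no other family closed under subgraphs (Theorem 3). The lower bounds concern exact or high-precision solutions. They do not exclude error $\varepsilon$ at a cost polynomial in $1/\varepsilon$.

## 2. PROBLEM FORMULATION

We use the model of [3]. A graph $G$ connects $J$ terminals, and $n(j)$ is the neighborhood of terminal $j$. A link $v=(i,j)$ is an ordered pair of neighbors. On each tone and in each fading state, the indicators $\alpha_{ij}\in\{0,1\}$ of active links satisfy, for all $j$ and all $k\in n(j)$,

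$$\sum_{i\in n(j)}\alpha_{ij}\le1,\qquad \sum_{i\in n(j)}(\alpha_{ij}+\alpha_{ji})\le1,\qquad \sum_{i\in n(j)}\alpha_{ij}+\sum_{l\in n(k),\,l\ne j}\alpha_{kl}\le1. \tag{1}$$

We write these constraints as $\mathbf A\boldsymbol\alpha\le\mathbf 1$ and call their solutions *schedules*. Equivalently, two links conflict if they share a terminal or if the transmitter of one neighbors the receiver of the other. A schedule is a set of links without conflicts.

Let $h_{ij}^f$ be the gain of link $(i,j)$ on tone $f$, and let $p_{ij}^f(\mathbf h)\in[0,1]$ be its power. Given a capacity function $C$, rate utilities $U_i^k$ and power costs $V_i$, the problem is

$$\begin{aligned}
P=\max\ &\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i)\\
&c_{ij}\le \mathrm E\sum_f\alpha_{ij}^f(\mathbf h)\,C\big(h_{ij}^fp_{ij}^f(\mathbf h)\big),\qquad p_i\ge \mathrm E\sum_{j,f}\alpha_{ij}^f(\mathbf h)\,p_{ij}^f(\mathbf h),\\
&a_i^k\le\sum_{j\in n(i)}(r_{ij}^k-r_{ji}^k),\qquad \sum_kr_{ij}^k\le c_{ij}.
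\end{aligned}\tag{2}$$

Here $k$ indexes flows, and each $\boldsymbol\alpha^f(\mathbf h)$ is a schedule. Flow conservation is imposed away from the flow's destination. All variables are nonnegative and subject to box constraints. Throughout, there is one tone and the gains are i.i.d. exponential with unit mean, that is, the fading is Rayleigh.

### 2.1. Link capacities and the capacity region

We treat both capacity functions named in [3]. Capacity-achieving codes have $C(x)=\ln(1+x)$. For AMC, $C$ is a staircase that rises from zero to integer rates $0<R_1<\dots<R_M=R$ at distinct positive thresholds.

In the *AMC model*, the table is fixed, $V_i=0$, and average power budgets do not bind. An active link may then use peak power and obtain rate $r_v=C(h_v)$. Each of the $M+1$ values of $r_v$ has positive probability. In computational statements we take these probabilities to be rational. A single mode with threshold $\ln2$ is an example. Constants may depend on the table.

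The achievable vectors of link capacities form the polytope

$$\mathcal C(G)=\sum_{\mathbf r}\Pr(\mathbf r)\operatorname{conv}\{(r_v\alpha_v)_v:\boldsymbol\alpha\text{ is a schedule}\},\tag{3}$$

where the sum is a Minkowski sum. Every convex combination is achievable because the set of gains that produce a given $\mathbf r$ can be split in any proportions.

A *linear formulation of size $s$* expresses a set as an affine image of the solutions of some linear equations and $s$ linear inequalities. A *semidefinite formulation of size $s$* uses an $s\times s$ linear matrix inequality instead. Auxiliary variables and arbitrary real coefficients are allowed. Neither size increases when a set is intersected with a hyperplane or mapped affinely.

Our hard instances of (2) are *single-hop instances*. The graph is a tree, and some links with distinct transmitters have prices $\lambda_v>0$. Each priced link has one flow, from its transmitter to its receiver, with utility $\lambda_va$. There is no other traffic, and the remaining box constraints are slack. With capacity-achieving codes, the transmitter also pays $\lambda_vp/2$ for average power $p$.

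Summing flow conservation over the transmitter's side of link $v$ shows that its flow has rate at most $c_v$. Direct transmission attains this rate. Hence

$$P(\boldsymbol\lambda)=\mathrm E\max_{\boldsymbol\alpha}\sum_v\lambda_vX_v\alpha_v,\tag{4}$$

where $X_v=r_v$ for AMC and

$$X_v=\max_{0\le p\le1}\big[\ln(1+h_vp)-p/2\big]\tag{5}$$

for capacity-achieving codes. We call $\lambda_vX_v$ the *weight* of link $v$. In the AMC model, (4) is the maximum of $\boldsymbol\lambda\cdot\mathbf c$ over $\mathcal C(G)$.

### 2.2. Hubs and total unimodularity

Let $\tau(G)$ be the least $\tau$ such that each component of $G$ has at most $\tau$ terminals that together meet all its edges. We call these terminals *hubs*. The convex case of [3] is the case of one hub.

**Proposition 1** *The matrix $\mathbf A$ is totally unimodular if and only if $\tau(G)\le1$.*

*Proof.* Suppose both ends of an edge $\{j,k\}$ have degree at least two. Choose $i\in n(j)\setminus\{k\}$ and $l\in n(k)\setminus\{j\}$, and consider the columns $(i,j),(j,k),(k,l)$. The second constraint of (1) at $j$ and at $k$, and the third at $(j,k)$, give rows $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$. Their determinant is 2.

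If there is no such edge, every component is a star. In a star, a row is supported on all links, all uplinks, all downlinks, one link, or the two links of one leaf. These sets form a union of two laminar families, so their incidence matrix is totally unimodular [17, Ch. 41]. ∎

## 3. STRUCTURE OF THE CAPACITY REGION

This section concerns the AMC model. We first compress (3) when there are few hubs. We then identify the faces of (3) that prevent compression on a line.

### 3.1. Networks with few hubs

Consider a component with at most $\tau$ hubs, and call its other terminals users. Classify each link between a hub and a user by its hub, its direction and the user's neighborhood. Give each link between hubs its own class. There are at most $2\tau2^\tau+\tau^2$ classes. Let $m$ be $\tau$ times this number.

For any real weights, some optimal schedule uses only the $\tau$ heaviest links of each class, with ties broken by index. Indeed, a schedule has at most $\tau$ links. If one of them is outside the top $\tau$ of its class, the others occupy at most $\tau-1$ users, so one of the top $\tau$ links has an idle user. Exchanging the two users preserves feasibility and does not reduce the weight.

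A scheduler can therefore inspect the links $t=1,\dots,n$ in order while remembering at most $m$ pairs (link, rate). This extends the sequential allocation idea of [8]. Let $y_t(S,r,S')\ge0$ be the probability that the scheduler holds the set $S$, observes $r_t=r$, and retains $S'\subseteq S\cup\{(t,r)\}$, where $|S|,|S'|\le m$. Impose

$$\sum_{S'}y_t(S,r,S')=\Pr(r_t=r)\,z_{t-1}(S),\qquad z_t(S')=\sum_{S,r}y_t(S,r,S'),$$

$$c_v=\sum_r\ \sum_{S\ni(v,r)}r\,z_n(S).\tag{6}$$

Here $z_0$ is the point mass on the empty set, and $z_n(S)=0$ unless the links of $S$ form a schedule.

Since the rates are independent, every solution of (6) defines a randomized scheduler with capacities $\mathbf c$. Thus $\mathbf c$ lies in the capacity region. Conversely, fix any real vector $\boldsymbol\lambda$. The scheduler that retains the top $\tau$ links of each class, and finally selects the best schedule, maximizes $\boldsymbol\lambda\cdot\mathbf c$ over the region. The two polytopes have the same support function and are equal. Treating the components separately gives the following result.

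**Proposition 2** *Fix $\tau$. In the AMC model, if $\tau(G)\le\tau$, then $\mathcal C(G)$ has a linear formulation that can be constructed in time polynomial in $J$.*

### 3.2. Ties on lines and spiders

A *spider* with $L$ legs consists of $L$ paths of two edges joined at a common end, its center. A *partition system* is a set

$$\mathcal X=\{\mathbf x\in\{0,1\}^d:\mathbf D\mathbf x=\mathbf 1\},$$

where $\mathbf D$ is a 0/1 matrix without zero columns, and all members of $\mathcal X$ have the same known number of ones, $|\mathbf x|$. Both conditions can be ensured by adding a variable $\bar x_j$ and an equation $x_j+\bar x_j=1$ for each $j$.

**Proposition 3** *In the AMC model, let $G$ contain an induced path on $7d$ terminals or be a spider with $d+2$ legs. Given the path or spider and a partition system with $d$ variables, one can compute in polynomial time nonnegative integer prices $\boldsymbol\lambda$, priced links $v_0,\dots,v_d$, a sign $\sigma$ and a number $\omega\ge2^{-O(d)}$ with the following property. The map $\pi(\mathbf c)=(c_{v_0},\sigma c_{v_1},\dots,\sigma c_{v_d})$ sends the face of $\mathcal C(G)$ that maximizes $\boldsymbol\lambda\cdot\mathbf c$ onto*

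$$\mathbf z+\sum_{\mathbf x\in\mathcal X}\big[\mathbf 0,\ \omega\,(1,\mathbf x)\big]\tag{7}$$

*for some vector $\mathbf z$, where brackets denote line segments.*

*Proof.* The maximizing face of a Minkowski sum is the sum of the maximizing faces. Unpriced links can be ignored. States with a unique optimal rate vector contribute only to $\mathbf z$, so it suffices to find the states with ties.

*The path.* Number the forward links $1,\dots,7d-1$. By (1), two of them conflict exactly when their numbers differ by at most two. Group some of them into $N=4d$ *sites*. For $j=1,\dots,d$, sites $4j-3,\dots,4j$ are

$$\{7j-6\},\qquad\{7j-5,\ 7j-4\},\qquad\{7j-3\},\qquad\{7j-1\}.$$

Two of these links conflict exactly when they lie in the same site or in consecutive sites. Let $v_j$ be link $7j-5$, let $v_0$ be the link of site $N$, and set $\sigma=1$. A choice of one link from each site is encoded by $\mathbf x\in\{0,1\}^d$, with $x_j=1$ when $v_j$ is chosen.

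Let $\beta$ be one plus the largest row sum of $\mathbf D$. Set $w_j=\sum_\ell D_{\ell j}\beta^\ell$ and $w_0=\sum_\ell\beta^\ell$, where $\ell\ge1$ runs over the rows. Comparing digits shows that $\mathbf x\in\mathcal X$ exactly when $\sum_jw_jx_j=w_0$.

Put $Q=R+1$. For a link $v$ in site $i<N$, let $s_v=Q^i$, and add $Q^Nw_j$ if $v=v_j$. For the last site let

$$s_{v_0}=-\sum_{i<N}(-1)^iQ^i-Q^Nw_0.$$

Choose a multiple $K$ of $Q^N$ with $K>R\sum_v|s_v|$. The prices are

$$\lambda_v=K+s_v\ \text{ in sites 1 and }N,\qquad \lambda_v=2K+s_v\ \text{ in the other sites}.\tag{8}$$

Let $\mathbf x$ encode the links $u_1,\dots,u_N$, and let $\rho_1,\dots,\rho_N\in\{0,\dots,R\}$ be not all zero. We claim that

$$\sum_{i=1}^N(-1)^i\lambda_{u_i}\rho_i=0\quad\Longleftrightarrow\quad\rho_1=\dots=\rho_N\ \text{ and }\ \mathbf x\in\mathcal X.\tag{9}$$

Modulo $Q^N$, the sum equals $\sum_{i<N}(-1)^iQ^i(\rho_i-\rho_N)$. If $i$ is the first index with $\rho_i\ne\rho_N$, this is not divisible by $Q^{i+1}$. If all $\rho_i$ equal $\rho$, the multiples of $K$ cancel and the sum is $\rho Q^N(\sum_jw_jx_j-w_0)$. This proves (9).

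Now fix a fading state. Discard the links of rate zero and the lighter link of each pair. Within a pair, the link of higher rate is heavier, and at equal positive rates $v_j$ is heavier. The remaining conflicts form a subgraph of a path.

If two different schedules are optimal, each component of their symmetric difference is an interval of sites with zero alternating sum of weights. By (9), all sites then remain, their links have a common rate $\rho>0$, and they encode some $\mathbf x\in\mathcal X$. Call this event $E_{\mathbf x,\rho}$.

On $E_{\mathbf x,\rho}$, the weight of a schedule is $\rho K$ times the number of pairs of consecutive sites that it meets, plus a contribution from the $s_v$. That contribution varies by less than $K$ between schedules. Only the set of odd sites and the set of even sites meet every consecutive pair, and by (9) they tie. So these are exactly the optimal schedules. Their images under $\pi$ differ by $\rho(1,\mathbf x)$. This gives (7) with

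$$\omega=\sum_{\rho>0}\rho\Pr(E_{\mathbf x,\rho})=\sum_{\rho>0}\rho\,\Pr(r_v=\rho)^{4d}\,\Pr(r_v\le\rho)^{|\mathbf x|}\,\Pr(r_v<\rho)^{d-|\mathbf x|},$$

which is the same for all $\mathbf x\in\mathcal X$.

*The spider.* For $1\le j\le d+1$, let $v_j$ run from the tip of leg $j$ to its middle terminal. Let $v_0$ run from the center into the last leg, and set $\sigma=-1$. The only conflicts among these links are between $v_0$ and each of the others. With $Q=(d+R)R+1$, set

$$\lambda_{v_j}=\sum_\ell D_{\ell j}Q^\ell\quad(1\le j\le d),\qquad\lambda_{v_{d+1}}=R_1,\qquad\lambda_{v_0}=R+\sum_\ell Q^\ell.$$

An optimal rate vector uses either $v_0$ or all the other links. Comparing digits in base $Q$, two different rate vectors tie exactly when

$$r_{v_0}>0,\qquad R_1r_{v_{d+1}}=R\,r_{v_0},\qquad\sum_{j=1}^dD_{\ell j}r_{v_j}=r_{v_0}\ \text{ for every }\ell.$$

The first two conditions force $r_{v_0}=R_1$ and $r_{v_{d+1}}=R$. The third then says that $(r_{v_1},\dots,r_{v_d})=R_1\mathbf x$ with $\mathbf x\in\mathcal X$. The two images under $\pi$ differ by $R_1(1,\mathbf x)$. The probability of this state is at least $2^{-O(d)}$ and depends only on $|\mathbf x|$, which gives (7). ∎

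## 4. COMPLEXITY OF OPTIMAL FDMA NETWORKING

For the priced links of the line, each fading state is easy. Let $W_i$ be the largest weight in site $i$. The optimal weight is $\sum_iB_i$, where

$$B_0=0,\qquad B_i=(W_i-B_{i-1})_+ .\tag{10}$$

Indeed, $B_i$ is the increase in the optimum when site $i$ is added. The forward links can even be described by the totally unimodular interval constraints $\alpha_t+\alpha_{t+1}+\alpha_{t+2}\le1$. Nevertheless, the expectation in (4) is hard to compute.

**Theorem 1** *Consider single-hop instances on a line, with one tone, i.i.d. Rayleigh fading and integer prices given in binary. Given $b$ in unary, computing $P$ within $2^{-b}$ is #P-hard under Turing reductions in each of the following cases:*

*(a) the AMC model, for every table;*

*(b) capacity-achieving codes, with the peak power limit and power costs of (5).*

*Part (a) also holds on spiders.*

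*Proof of (a).* Counting the perfect matchings of a bipartite graph is #P-hard [18], and these matchings form a partition system. Apply Proposition 3, and let $\mathbf e$ be the unit vector of $v_0$. In each state, a suboptimal schedule trails the optimum by at least one. It therefore stays suboptimal when $\lambda_{v_0}$ moves by $1/(2R)$. The width of (7) in its first coordinate is $\omega|\mathcal X|$, so

$$P\Big(\boldsymbol\lambda+\frac{\mathbf e}{2R}\Big)+P\Big(\boldsymbol\lambda-\frac{\mathbf e}{2R}\Big)-2P(\boldsymbol\lambda)=\frac{\omega|\mathcal X|}{2R}.$$

Three evaluations with error $2^{-O(d)}$ determine $|\mathcal X|$. Since $P$ is homogeneous, rational prices can be scaled to integers. ∎

With capacity-achieving codes, ties between positive weights have probability zero. However, the peak power limit leaves a corner in the density of each weight. We recover $|\mathcal X|$ from the jump that these corners produce in a high derivative of $P$. Reading a count from the pieces of a piecewise smooth function goes back at least to [11]. Here we must also control the clipping in (10).

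*Proof of (b).* Use the sites and prices (8) with $R=1$, and take $K\ge4^dN\sum_v|s_v|$ with polynomially many bits. Call a quantity *tame* if its absolute value is at most $2^{q}$, where $q$ is a fixed polynomial in the size of $\mathbf D$. Call a function *regular* if it is $2N$ times continuously differentiable and its derivatives of orders $0,\dots,2N$ are uniformly tame. Regular cutoff functions at scale $1/N$ are obtained by convolving an indicator with $2N+1$ narrow box kernels.

*Step 1: one link.* The value of (5) is $\varphi(h)$, where

$$\varphi(h)=\begin{cases}0,&h\le1/2,\\ \ln(2h)-1+1/(2h),&1/2\le h\le1,\\ \ln(1+h)-1/2,&h\ge1.\end{cases}$$

Put $\xi=\varphi(1)$ and $Y=\varphi(h)/\xi$. We have $\varphi'(1)=1/2$, $\varphi''(1^-)=0$ and $\varphi''(1^+)=-1/4$. Since $\Pr(Y>y)=\exp(-\varphi^{-1}(\xi y))$ for $y>0$, the variable $Y$ has a continuous density $f$ on $(0,\infty)$, and $f'$ jumps at $y=1$ by

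$$\kappa=2\xi^2/e.$$

For $y\ne1$ and every $j\ge0$,

$$(1+y)\,y^{j+1}|f^{(j)}(y)|\le(j+2)^{O(j+1)}.\tag{11}$$

To see this on $(0,1]$, note that $\varphi$ has a nondegenerate critical point at $1/2$ and a positive derivative on $(1/2,1]$. The tail probability is thus an analytic function of $\sqrt y$ in a neighborhood of $[0,1]$. Apply Cauchy's estimate on discs of radius proportional to $y$. On $[1,\infty)$ the tail is $\exp(1-e^{\xi y+1/2})$, and Cauchy's estimate on unit discs applies.

*Step 2: the first $N-1$ sites.* Run (10) with link weights $\lambda_vY_v$. Write $B=B_{N-1}$, $t_0=\lambda_{v_0}$ and $I=(t_0-\frac12,t_0+\frac12)$. We claim that on $I$ the law of $B$ has density

$$g_0+\sum_{\mathbf x\in\mathcal X}g_{\mathbf x},\qquad g_{\mathbf x}^{(2N-2)}=\kappa_{\mathbf x}\delta_{t_0}+\text{a tame function}.\tag{12}$$

Here $g_0$ is regular, $g_{\mathbf x}$ is supported within $1/4$ of $t_0$, $\delta_{t_0}$ is a point mass, and derivatives are taken in the sense of distributions. The constants $\kappa_{\mathbf x}$ are given below.

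The *anchors* of a site are zero and the prices of its links. Use regular cutoffs to split the law of each $W_i$ into one piece within $1/(4N)$ of each anchor, and a remainder that vanishes within $1/(8N)$ of the anchors. By (11), the remainder has a regular density. There are at most $4^N$ ways to choose one piece per site, so we can treat them separately.

A *suffix sum* is an expression $W_{N-1}-W_{N-2}+\dots\pm W_j$, or the empty sum. Apply (9) with $\rho_i\in\{0,1\}$ and $\rho_N=1$. It shows that a suffix sum of anchors equals $t_0$ only if $j=1$, no anchor is zero, and the anchors encode a member of $\mathcal X$. Every other suffix sum of anchors differs from $t_0$ by at least one.

Suppose first that some remainder is chosen, and let $j$ be the last such site. Then $Z=W_j-B_{j-1}$ has a regular density. Fix $W_{j+1},\dots,W_{N-1}$. By induction in (10), $B$ equals $\pm Z$ plus a constant, clipped to an interval whose finite endpoints are suffix sums of these fixed weights. Each endpoint is within $1/4$ of a suffix sum of anchors that omits site 1, so it lies outside $I$. The density of $B$ on $I$ is therefore zero or a translate of the density of $\pm Z$. Averaging over the fixed weights gives a regular contribution to $g_0$.

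Suppose next that no remainder is chosen. Then $B$ is within $1/4$ of its value at the anchors, which is a suffix sum. It can lie in $I$ only if the anchors encode some $\mathbf x\in\mathcal X$. In that case every $B_i$ with $1\le i<N$ is within $\sum_v|s_v|+1/4$ of $K$. No clipping occurs, and $B$ is the full alternating sum. Its density $g_{\mathbf x}$ is a convolution of $N-1$ pieces, some of them reflected.

The second derivative of each piece is a point mass plus a tame function with support of length at most one. For a site with one link $v$, the mass is $\kappa/\lambda_v^2$. For a pair $\{v,v'\}$ anchored at $\lambda_v$, the density of the maximum gives the mass

$$(\kappa/\lambda_v^2)\Pr(Y\le\lambda_v/\lambda_{v'}).$$

Reflection preserves these masses. Differentiating each factor twice proves (12), with $\kappa_{\mathbf x}$ equal to their product.

*Step 3: the last site.* Replace the price $t_0$ by a variable $t$. By (10), $P/\xi$ is a constant plus $\Phi(t)=\mathrm E(tY-B)_+$. Differentiation gives

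$$t\,\Phi''(t)=\mathrm E\big[k(\ln t-\ln B)\,\mathbf 1_{B>0}\big],\qquad k(u)=e^{-2u}f(e^{-u}).\tag{13}$$

The function $k$ is continuous, and $k'$ jumps by $\kappa$ at zero. Away from zero its derivatives up to order $2N$ are tame, by (11).

Restrict to $|t-t_0|<1/8$. Split the law of $B$ with a regular cutoff that is supported in $I$ and equals one within $1/4$ of $t_0$. The outer part contributes a regular function to (13), since it avoids the corner of $k$. The part of $g_0$ under the cutoff also contributes a regular function, because (13) is a convolution in the variable $u=\ln t$.

In this variable, $g_{\mathbf x}$ becomes the density $e^ug_{\mathbf x}(e^u)$. By (12) and the chain rule, its derivative of order $2N-2$ is a point mass $t_0^{2N-2}\kappa_{\mathbf x}$ plus a tame function. After convolution with $k$, the derivative of order $2N$ is a point mass $\kappa t_0^{2N-2}\kappa_{\mathbf x}$ plus a tame function, and all lower derivatives are tame.

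Returning to the variable $t$, we find that $\Phi^{(2N+2)}$ is tame on both sides of $t_0$, and that $\Phi^{(2N+1)}$ jumps at $t_0$ by

$$\Gamma=\frac{\kappa}{t_0^2}\sum_{\mathbf x\in\mathcal X}\kappa_{\mathbf x}=|\mathcal X|\;\frac{\kappa^N(1-1/e)^d}{4^{N-2}K^{2N}}\;\big(1+O(4^{-d})\big).\tag{14}$$

The last equality uses $\Pr(Y\le1)=1-1/e$ and the choice of $K$.

*Step 4: recovering the count.* Take one-sided difference quotients of order $2N+1$ with step $\eta$ on each side of $t_0$. They determine $\Gamma$ up to $\eta$ times a tame factor. The fraction in (14) has a tame reciprocal and can be computed to any polynomial number of bits in polynomial time. We can therefore choose $\log(1/\eta)$ and $b$ polynomially large so that $O(N)$ evaluations of $P$ determine the ratio of $\Gamma$ to this fraction within $1/4$. Since $|\mathcal X|\le2^d$, rounding gives $|\mathcal X|$ for all large $d$. ∎

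The expectation (4) is the physical layer term of the decomposition in [3, Theorem 2]. Thus that decomposition can be hard to evaluate even when the prices are given and every per-state problem is easy. High precision is essential here. The maximum in (4) has second moment $O(J^2P^2)$, so sampling and (10) give relative error $\varepsilon$, with high probability, in time polynomial in $J$ and $1/\varepsilon$.

Proposition 3 also limits convex reformulations directly, without any complexity assumption. We use three published results. Let $\mathrm{COR}(n)=\operatorname{conv}\{\mathbf x\mathbf x^T:\mathbf x\in\{0,1\}^n\}$.

- There are $n$-vertex graphs of bounded degree whose independent set polytopes require linear formulations of size $2^{\Omega(n/\log n)}$ [14].
- Semidefinite formulations of $\mathrm{COR}(n)$ have size $2^{\Omega(n^{2/13})}$ [15].
- For all $\mathbf a\in\{0,1\}^n$, the inequality $\langle2\operatorname{diag}(\mathbf a)-\mathbf a\mathbf a^T,\mathbf Y\rangle\le1$ holds on $\mathrm{COR}(n)$. A polyhedron that contains $\mathrm{COR}(n)$ and satisfies all these inequalities with right side 2 requires linear formulations of size $2^{\Omega(n)}$ [16].

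**Theorem 2** *In the AMC model with one tone and i.i.d. Rayleigh fading, let $G$ contain an induced path on $L$ terminals or be a spider with $L$ legs. Then linear formulations of $\mathcal C(G)$ have size $2^{\Omega(L/\log L)}$, and semidefinite formulations have size $2^{\Omega(L^{1/13})}$.*

*In the case of an induced path, for $0<\varepsilon<1/2$, every polytope $\mathcal C'$ with $\mathcal C(G)\subseteq\mathcal C'\subseteq(1+\varepsilon)\mathcal C(G)$ requires linear formulations of size*

$$2^{\Omega\left(\sqrt{\min\{L,\ \log(1/\varepsilon)\}}\right)}.$$

*Proof.* In the notation of Proposition 3, write $(\pi(\mathbf c)-\mathbf z)/\omega=(t(\mathbf c),\mathbf x(\mathbf c))$, and let

$$\mathcal S=\{\mathbf c:\boldsymbol\lambda\cdot\mathbf c=P^*,\ t(\mathbf c)=1\},\qquad P^*=\max_{\mathbf c\in\mathcal C(G)}\boldsymbol\lambda\cdot\mathbf c.$$

By (7), the maximizing face maps onto the points $\sum_{\mathbf x}\theta_{\mathbf x}(1,\mathbf x)$ with $0\le\theta_{\mathbf x}\le1$. The condition $t=1$ says that $\sum_{\mathbf x}\theta_{\mathbf x}=1$. Hence

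$$\mathbf x\big(\mathcal C(G)\cap\mathcal S\big)=\operatorname{conv}\mathcal X.\tag{15}$$

Every formulation of $\mathcal C(G)$ therefore gives one of the same size for $\operatorname{conv}\mathcal X$.

The independent sets of a graph are described by one equation $x_u+x_v+s_{uv}=1$ per edge, with binary slacks $s_{uv}$. For bounded degree, adding complements gives a partition system with $d=O(n)$. The first bound follows from [14].

For $\mathrm{COR}(n)$, use $x_i+\bar x_i=1$ and, for each $i<j$,

$$y_{ij}^{00}+y_{ij}^{01}+y_{ij}^{10}+y_{ij}^{11}=1,\qquad y_{ij}^{10}+y_{ij}^{11}+\bar x_i=1,\qquad y_{ij}^{01}+y_{ij}^{11}+\bar x_j=1.$$

This partition system has $d=O(n^2)$ and forces $y_{ij}^{11}=x_ix_j$. The second bound follows from [15].

For the last bound, use the same system on the path. It has $O(d)$ rows with sums at most four, so the prices (8) can be taken to be $2^{O(d)}$. Each inequality from [16] reads $\mathbf g\cdot\mathbf x\le1$ with $|g_j|\le2$. Define

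$$\psi(\mathbf c)=\sum_jg_jc_{v_j}-c_{v_0}=\psi_0+\omega\big(\mathbf g\cdot\mathbf x(\mathbf c)-t(\mathbf c)\big).$$

By (7), the constant $\psi_0$ is the maximum of $\psi$ on the maximizing face.

Put $\theta=1/(2(2d+1)R)$. In any state, adding $\theta\psi$ changes the difference between two schedules' weights by at most one. Since the weights are integers, the maximum of $\boldsymbol\lambda\cdot\mathbf c+\theta\psi(\mathbf c)$ over $\mathcal C(G)$ is $P^*+\theta\psi_0\le2^{O(d)}$. For $\mathbf c\in\mathcal C'\cap\mathcal S$ it follows that

$$\theta\omega\big(\mathbf g\cdot\mathbf x(\mathbf c)-1\big)\le\varepsilon\,2^{O(d)}.$$

Thus $\mathbf g\cdot\mathbf x(\mathbf c)\le2$ whenever $d$ is at most a small constant times $\log(1/\varepsilon)$. By (15), the image of $\mathcal C'\cap\mathcal S$ also contains $\mathrm{COR}(n)$. Apply [16] with the largest such $d\le L/7$. ∎

For the line, the first bound is tight up to the logarithm in the exponent, since listing all states and schedules in (3) gives size $2^{O(J)}$. Shortest paths are induced, so the theorem applies to every connected network of diameter at least $L-1$. Its last part excludes approximate linear formulations of size polynomial in $J$ and $\log(1/\varepsilon)$.

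Among families closed under subgraphs, lines and spiders are the only obstructions.

**Theorem 3** *Let $\mathcal G$ be a family of graphs closed under deletion of terminals and edges. Consider the AMC model with one tone and i.i.d. Rayleigh fading.*

*(a) If $\tau(G)$ is bounded on $\mathcal G$, the capacity regions have polynomial-size linear formulations. Problem (2) with linear utilities, rational data and arbitrary multi-hop flows can be solved exactly in polynomial time.*

*(b) Otherwise, that problem is #P-hard on $\mathcal G$, and the capacity regions have no polynomial-size linear or semidefinite formulations.*

*Proof.* For (a), combine (6) with the flow and box constraints of (2). The result is a linear program of polynomial size.

For (b), Theorems 1 and 2 suffice if $\mathcal G$ contains all paths or all spiders. Suppose it contains neither the path on $k$ terminals nor the spider with $k$ legs. Take a depth-first search tree of any component of a member of $\mathcal G$. Its depth is less than $k$. Every terminal has fewer than $k$ children that are not leaves, since otherwise it is the center of a spider with $k$ legs. So at most $k^k$ terminals have children. Every edge of the component joins a terminal to one of its ancestors, so these terminals meet every edge. Thus $\tau(G)\le k^k$ throughout $\mathcal G$, contrary to the assumption. ∎

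## 5. CONCLUSIONS

We asked two questions about the convex reformulation of [3]: (i) whether easy fading states make optimal FDMA networking easy, and (ii) which networks admit a reformulation of polynomial size.

For high-precision solutions, the answer to (i) is negative unless #P problems can be solved in polynomial time. Rayleigh fading turns a one-pass recursion on a line into a #P-hard problem, for AMC and for capacity-achieving codes with a peak power limit and power costs. We answered (ii) for linear and semidefinite formulations, in the AMC model and for families closed under subgraphs. Total unimodularity of $\mathbf A$ covers one hub per component. Polynomial size extends to any bounded number of hubs and no further. We have not extended this positive result to binding average power budgets or to capacity-achieving codes.
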